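\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\y}{\mathbf y}
\newcommand{\SG}{\textnormal{\texttt{SGPO}}}
\newcommand{\GR}{\textnormal{\texttt{GRPO}}}

\begin{document}

\begin{center}
{\bf\LARGE A Short Proof that SGPO Outpaces GRPO: \\[\medskipamount]
Tracking the Harmonic Mean}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Stepwise Guided Policy Optimization (SGPO) modifies Group Relative Policy Optimization (GRPO) by giving partial credit to incorrect responses. In a two-step model, \citet{Chen-2025-Stepwise} proved that both methods converge and that SGPO is strictly ahead after every iteration. Their proof rests on a large polynomial certificate produced by computer algebra. We give a short proof that can be checked by hand. The idea is to track the \emph{harmonic} mean of the two step-wise success probabilities in place of their geometric mean. The one-step comparison then becomes a mean--variance estimate, which follows from a completed square and the Cauchy--Schwarz inequality. We recover the whole theorem, and the same argument covers every step size in $(0,1]$ and every common initial probability in $(0,1)$.
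\end{abstract}

\section{Introduction}
Reinforcement learning with verifiable rewards is a standard way to train large language models to reason. GRPO~\citep{Shao-2024-Deepseekmath}, the method behind DeepSeek-R1~\citep{Guo-2025-Deepseek}, samples several responses to a prompt and moves the policy toward those that score above the group average. With binary rewards, a group of wrong answers therefore contributes nothing. SGPO~\citep{Chen-2025-Stepwise} puts such groups to use by ranking wrong answers according to how far they get before the first error.

The theoretical support for SGPO is Theorem~3.3 of \citet{Chen-2025-Stepwise}. It concerns a task with two reasoning steps, which the policy gets right with probabilities $p$ and $q$. Its main assertion is that the success probability $pq$ is larger under SGPO than under GRPO after every iteration. This is delicate because, from any given policy, SGPO improves $p$ faster than GRPO but improves $q$ more slowly.

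The original proof, which is the only one we know of, compares an SGPO step from $(p,q)$ with a GRPO step from $(\sqrt{pq},\sqrt{pq})$. It replaces three exponentials by Taylor polynomials, makes a rational change of variables, and expands the result in SymPy. Positivity is then deduced from a table of twenty-one coefficient polynomials and a discriminant with a factor of degree $66$.

We avoid this computation by strengthening the induction hypothesis. We show that even the harmonic mean of the SGPO probabilities, which is at most $\sqrt{pq}$, stays above the GRPO iterate. This mean suits the dynamics: it depends only on the sum of the two failure odds, and an update multiplies each of these odds by a single exponential.

\paragraph{Contribution.} The model and the theorem are due to \citet{Chen-2025-Stepwise}. This paper adds two things.
\begin{enumerate}
\item We give a self-contained proof with one substantive lemma (Lemma~\ref{lem:key}). It needs no computer algebra, numerical estimate or case analysis.
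\item The original theorem takes initial probability $\frac12$ and step size $1$, and a footnote asserts it for sufficiently small step sizes. Our proof covers every common initial probability in $(0,1)$ and every step size in $(0,1]$ with no extra work.
\end{enumerate}

\section{Preliminaries and Technical Background}\label{sec:prelim}

\paragraph{Stylized model.} We use the setting of \citet[Section~3.2]{Chen-2025-Stepwise}. There is one prompt, and a response $\y$ is one of $(1,1)$, $(2,1)$ and $(2,2)$, where $2$ denotes a correct step. The softmax policy $\pi_\theta$, with $\theta\in\mathbb R^4$, gives these responses the probabilities $1-p$, $p(1-q)$ and $pq$, where
\begin{equation*}
p=\frac{e^{\theta_2}}{e^{\theta_1}+e^{\theta_2}},\qquad
q=\frac{e^{\theta_4}}{e^{\theta_3}+e^{\theta_4}}.
\end{equation*}
In the same order, the rewards $r(\y)$ are $0,0,1$ under GRPO and $0,\frac12,1$ under SGPO.

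\paragraph{Policy optimization.} A group consists of two independent responses $\y_1,\y_2$, whose standardized advantages are $A_1=-A_2=\operatorname{sign}(r(\y_1)-r(\y_2))$. Clipping and importance sampling are left out. Averaging over the two responses and the two steps gives the population update with step size $\eta$,
\begin{equation}\label{eq:population}
\theta^+=\theta+\frac{\eta}{4}\,\mathbb E\big[A_1\nabla_\theta\log\pi_\theta(\y_1)+A_2\nabla_\theta\log\pi_\theta(\y_2)\big].
\end{equation}
Let $\ell(z)=\log\frac{z}{1-z}$, an increasing bijection from $(0,1)$ onto $\mathbb R$. For $z\in(0,1)$ and $c\ge0$, define $T(z,c)\in(0,1)$ by either of the equivalent formulas
\begin{equation}\label{eq:T}
\ell(T(z,c))=\ell(z)+cz(1-z),\qquad
\frac1{T(z,c)}=1+\frac{1-z}{z}\,e^{-cz(1-z)}.
\end{equation}
As we check in Appendix~\ref{app:proofs}, the update \eqref{eq:population} reads
\begin{equation}\label{eq:update}
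\text{SGPO:}\ \begin{cases}p^+=T(p,\eta),\\ q^+=T(q,\eta p^2),\end{cases}
\qquad\qquad
\text{GRPO:}\ \begin{cases}p^+=T(p,\eta q),\\ q^+=T(q,\eta p).\end{cases}
\end{equation}
We write $(p_\SG^{(k)},q_\SG^{(k)})$ and $(p_\GR^{(k)},q_\GR^{(k)})$ for the $k$-th iterates.

\begin{remark}
For $\eta=1$, the logarithms of the four right-hand sides in \eqref{eq:update} are the functions $f_{11},f_{12}$ (SGPO) and $f_{21},f_{22}$ (GRPO) of \citet{Chen-2025-Stepwise}. The sequences studied here are thus exactly theirs.
\end{remark}

\section{Main Results}
We first explain why the harmonic mean is the convenient quantity to follow, and then prove the theorem. The two lemmas that we use are proved in full in Appendix~\ref{app:proofs}.

\subsection{A Harmonic-Mean Potential}\label{subsec:potential}
Let $M(p,q)=2pq/(p+q)$. Given $p,q\in(0,1)$, put $h=M(p,q)\in(0,1)$ and
\begin{equation}\label{eq:notation}
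u=\frac{1-p}{p},\quad v=\frac{1-q}{q},\qquad
\alpha=p(1-p),\quad \beta=p^2q(1-q),\quad \gamma=h^2(1-h).
\end{equation}
Here $u$ and $v$ are the odds of failing at the two steps. Since $u+v=2(1-h)/h$, the policies $(p,q)$ and $(h,h)$ have the same total failure odds.

By \eqref{eq:T}, an SGPO step from $(p,q)$ multiplies $u$ by $e^{-\eta\alpha}$ and $v$ by $e^{-\eta\beta}$. A GRPO step from $(h,h)$ multiplies both of its odds by $e^{-\eta\gamma}$. Hence the SGPO step ends with the larger harmonic mean if and only if
\begin{equation}\label{eq:odds}
ue^{-\eta\alpha}+ve^{-\eta\beta}<(u+v)e^{-\eta\gamma}.
\end{equation}
Think of a random rate that equals $\alpha$ or $\beta$ with probabilities proportional to $u$ and $v$. For $\eta\le1$, inequality \eqref{eq:odds} holds as soon as the mean of this rate exceeds $\gamma$ by more than its variance. This is how we prove it in Lemma~\ref{lem:key}.

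\begin{remark}
The geometric-mean comparison of \citet[Lemmas~B.2 and~B.3]{Chen-2025-Stepwise} is proved for $\frac12<q<p<1$. Using it requires a proof that SGPO stays in this region and a separate concavity argument for the first iteration. Inequality \eqref{eq:odds} holds on all of $(0,1)^2$, so both steps disappear along with the polynomial certificate. We neither use nor reprove their comparison.
\end{remark}

\subsection{Comparing Learning Dynamics}\label{subsec:analysis}
The case $\rho=\frac12$, $\eta=1$ of the next result is Theorem~3.3 of \citet{Chen-2025-Stepwise}.

\begin{theorem}\label{thm:main}
Let $\rho\in(0,1)$ and $\eta\in(0,1]$, and start both recursions in \eqref{eq:update} at $p=q=\rho$. Then
\begin{enumerate}
\item[(i)] each of $p_\SG^{(k)}$, $q_\SG^{(k)}$, $p_\GR^{(k)}$ and $q_\GR^{(k)}$ tends to $1$ as $k\to\infty$;
\item[(ii)] $p_\SG^{(k)}>p_\GR^{(k)}$ for every $k\ge1$;
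\item[(iii)] $p_\SG^{(k)}q_\SG^{(k)}>p_\GR^{(k)}q_\GR^{(k)}$ for every $k\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Abbreviate the SGPO iterates to $(p_k,q_k)$. The GRPO update is symmetric in $p$ and $q$, so its two coordinates have a common value $z_k$, and $z_{k+1}=T(z_k,\eta z_k)$. By Lemma~\ref{lem:monotone}, $T$ is strictly increasing in each argument on $(0,1)\times[0,1]$.

For (i), all the sequences increase by \eqref{eq:T}, so they stay at or above $\rho$. Every second argument of $T$ in \eqref{eq:update} is therefore at least $\eta\rho^2$. If one of the sequences had a limit $L<1$, its image under $\ell$ would grow by at least $\eta\rho^3(1-L)$ per iteration while staying below $\ell(L)$. This is impossible.

For (ii), we have $p_0=z_0$, and $p_k\ge z_k$ implies
\begin{equation*}
p_{k+1}=T(p_k,\eta)>T(z_k,\eta z_k)=z_{k+1}.
\end{equation*}

For (iii), let $h_k=M(p_k,q_k)$. We have $h_0=z_0$, and by Lemma~\ref{lem:key}, $h_k\ge z_k$ implies
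\begin{equation*}
h_{k+1}>T(h_k,\eta h_k)\ge T(z_k,\eta z_k)=z_{k+1}.
\end{equation*}
The geometric mean is at least the harmonic mean, so $p_kq_k\ge h_k^2>z_k^2$ for every $k\ge1$.
\end{proof}

\begin{remark}
Part (iii) needs some bound on the step size, although we do not claim that $1$ is the best one. For $\rho=\frac12$, formula \eqref{eq:T} gives $1/(p_1q_1)>1+e^{-\eta/16}$ and $1/z_1^2<1+3e^{-\eta/8}$. Thus GRPO is ahead after one iteration whenever $\eta\ge16\log3$.
\end{remark}

\section{Conclusion}
Measuring progress by the total failure odds reduces the comparison of SGPO and GRPO to an elementary mean--variance inequality. This gives the theorem of \citet{Chen-2025-Stepwise} without machine computation and under weaker hypotheses. Like theirs, our analysis concerns population dynamics with two steps, groups of size two and an exact judge. The total failure odds make sense for any number of steps, and it would be interesting to know whether they yield a comparison for longer horizons.

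\appendix

\section{Related Works}\label{app:related}

\paragraph{The original analysis.} The closest work is \citet{Chen-2025-Stepwise}, and we keep the outline of its proof. The observation that GRPO stays on the diagonal is theirs. So is the plan of comparing an SGPO step with a diagonal GRPO step and closing the induction by monotonicity. Our proofs of parts (i) and (ii) are essentially their arguments in logit coordinates. What is new is the use of the harmonic mean, together with Lemma~\ref{lem:key}.

\paragraph{Proof techniques.} Centering a random variable and applying $e^t\le1+t+t^2$ is a standard step in proofs of Bernstein-type inequalities; see \citet[Chapter~2]{Boucheron-2013-Concentration} for the general method. The failure odds of a single success probability also appear as a measure of progress in the waiting-time bounds for GRPO in \citet{Verified-2026}.

\paragraph{Policy gradients and partial credit.} \citet{Mei-2020-Global} proved an $O(1/k)$ convergence rate for softmax policy gradient with exact gradients. \citet{Liu-2026-Prefix} compared the sample sizes needed under sparse and prefix-based rewards in a binary reasoning tree with one correct path. \citet{Shang-2026-Errors} showed that rewarding partial correctness can be harmful in other settings. Our proof uses none of these results.

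\section{Missing Proofs}\label{app:proofs}

\paragraph{Update rules.} For completeness we derive \eqref{eq:update}, following \citet[Appendix~B]{Chen-2025-Stepwise}. The logits are $\ell(p)=\theta_2-\theta_1$ and $\ell(q)=\theta_4-\theta_3$. Adding $\nabla_\theta\log\pi_\theta(\y)$ to $\theta$ changes this pair by $2w(\y)$, where
\begin{equation*}
w(1,1)=(-p,\,0),\qquad w(2,1)=(1-p,\,-q),\qquad w(2,2)=(1-p,\,1-q).
\end{equation*}
Two distinct responses can be drawn in either order, so \eqref{eq:population} changes $(\ell(p),\ell(q))$ by
\begin{equation*}
\eta\sum_{r(\y)>r(\y')}\pi_\theta(\y)\pi_\theta(\y')\big(w(\y)-w(\y')\big).
\end{equation*}
Under GRPO, the response $(2,2)$ beats the other two, and the sum is
\begin{equation*}
pq(1-p)\cdot(1,\,1-q)+p^2q(1-q)\cdot(0,\,1)=\big(qp(1-p),\ pq(1-q)\big).
\end{equation*}
Under SGPO, $(2,1)$ also beats $(1,1)$. This adds $p(1-p)(1-q)\cdot(1,\,-q)$, and the sum becomes $\big(p(1-p),\ p^2q(1-q)\big)$. These are the increments in \eqref{eq:update}.

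\medskip
The first lemma records the monotonicity used in both inductions.

\begin{lemma}\label{lem:monotone}
The map $T$ is strictly increasing in each argument on $(0,1)\times[0,1]$.
\end{lemma}

\begin{proof}
The partial derivative of $\ell(z)+cz(1-z)$ in $c$ is $z(1-z)>0$. Its partial derivative in $z$ is $\frac1{z(1-z)}+c(1-2z)\ge4-1>0$.
\end{proof}

The second lemma is the one-step comparison described in Section~\ref{subsec:potential}.

\begin{lemma}\label{lem:key}
Let $p,q\in(0,1)$, $\eta\in(0,1]$ and $h=M(p,q)$. Then
\begin{equation*}
M\big(T(p,\eta),\,T(q,\eta p^2)\big)>T(h,\eta h).
\end{equation*}
\end{lemma}

\begin{proof}
We use the notation \eqref{eq:notation}. By \eqref{eq:T} and $u+v=2(1-h)/h$, taking reciprocals turns the claim into \eqref{eq:odds}. Let $\mu=(u\alpha+v\beta)/(u+v)$ be the mean rate, and put
\begin{equation*}
D=(u+v)(\mu-\gamma)=(1-p)^2+p^2(1-q)^2-2h(1-h)^2.
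\end{equation*}

\emph{The mean.} Let $s=\frac{p+q}2$, $d=\frac{p-q}2$ and $m=(1-p)(1-q)$. From $p(1-q)=(1-q)-m$ and $(1-p)^2+(1-q)^2=4d^2+2m$, and then from $q=s-d$, we get
\begin{equation*}
(1-p)^2+p^2(1-q)^2=m^2+2qm+4d^2=(m-d)^2+3d^2+2sm.
\end{equation*}
Since $pq=sh$, we have $s(s-h)=d^2$ and $m=(1-h)^2-(2-h)(s-h)$. Hence $sm=s(1-h)^2-(2-h)d^2$, and
\begin{equation*}
D=(m-d)^2+(2h-1)d^2+2(s-h)(1-h)^2.
\end{equation*}
Now $s-h=d^2/s\ge d^2$, and $2h-1+2(1-h)^2=h^2+(1-h)^2\ge\frac12$. As $m>0$, it follows that
\begin{equation}\label{eq:mean}
D\ge(m-d)^2+\tfrac12d^2>0.
\end{equation}

\emph{The variance.} The difference of the two rates is a combination of $m-d$ and $d$:
\begin{equation*}
\frac{\alpha-\beta}{p}=(1-p)(1-q^2)-q(p-q)=(1+q)(m-d)+(1-q)d.
\end{equation*}
We have $up^2=p(1-p)\le\frac14$ and $(1+q)^2+2(1-q)^2=4-(1-q)(1+3q)<4$. The Cauchy--Schwarz inequality and \eqref{eq:mean} therefore give
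\begin{equation}\label{eq:variance}
u(\alpha-\beta)^2\le\tfrac14\big[(1+q)^2+2(1-q)^2\big]\big[(m-d)^2+\tfrac12d^2\big]<D.
\end{equation}

\emph{The exponentials.} The rates $\alpha$, $\beta$ and $\mu$ lie in $(0,\frac14]$, and $e^t\le1+t+t^2$ for $|t|\le1$. We apply this bound at $t=\eta(\mu-\alpha)$ and $t=\eta(\mu-\beta)$, where the linear terms cancel by the choice of $\mu$. Using \eqref{eq:variance} and $\eta v/(u+v)\le1$ in the second line, we obtain
\begin{align*}
ue^{\eta(\mu-\alpha)}+ve^{\eta(\mu-\beta)}
&\le u+v+\eta^2\frac{uv}{u+v}(\alpha-\beta)^2\\
&<u+v+\eta D
=(u+v)\big(1+\eta(\mu-\gamma)\big)
\le(u+v)e^{\eta(\mu-\gamma)}.
\end{align*}
Dividing by $e^{\eta\mu}$ gives \eqref{eq:odds}.
\end{proof}

\end{document}
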